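# The Accuracy Limit of Observable Operator Models on the Logistic System with Typical Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Observable operator models (OOMs) describe stochastic processes by real matrices, at the risk of producing negative "probabilities". Zhao, Jaeger and Thon tested their constructive error controlling algorithm on the quantized map $x\mapsto 4x(1-x)$ and were left with a margin between the attained log-likelihood and the optimum. We determine how small this margin can be in dimension $m$, for almost every quantizer with at least three bins and a threshold at $1/2$. Call an OOM *admissible* if it predicts a probability vector after every history that the source can produce. The best margin of an admissible OOM is $2^{-m^{2+o(1)}}$. The lower bound places no restriction on the size of the parameters. The upper bound is an explicit construction, with extremely large parameters, that requires knowledge of the source. In contrast, OOMs that are nonnegative on all strings attain only $2^{-\Theta(m)}$, as do hidden Markov models and their quantum versions. The exactly equidistant quantizer is covered only under an unproved hypothesis on the digits of its thresholds.

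**Keywords:** Observable operator model, negative probability problem, logistic map, lower bound

## 1 Introduction

An observable operator model (Jaeger, 2000) computes the probability of a string from a product of real matrices. Hidden Markov models (HMMs) are the special case with nonnegative entries. Allowing both signs makes learning by linear algebra possible, for instance by the *constructive error controlling* (CEC) algorithm of Zhao, Jaeger and Thon (2009).

The first experiment in that article concerns the logistic map observed through 16 bins. The normalized log-likelihood of the CEC models levels out near $-0.257$, while the optimum is $-0.25$. This raises the question of how close any model of a given dimension can come, however it is obtained.

The answer turns out to depend on a second topic of that article, the *negative probability problem*. An OOM is *valid* if it is nonnegative on every string. Validity is undecidable (Wiewiora, 2008), and norm-OOMs (Zhao and Jaeger, 2007) were designed to guarantee it. Prediction needs less. It suffices that the next-symbol values form a probability vector after every history that can actually occur. We call such a model *admissible*. It never needs repair, and its log-likelihood on the source is that of a proper predictor.

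For almost every quantizer with at least three bins and a threshold at $1/2$, we show that a margin $\varepsilon$ requires admissible dimension $\sqrt{\log(1/\varepsilon)}$, up to powers of $\log\log(1/\varepsilon)$, and that this dimension suffices. Valid OOMs and norm-OOMs need dimension $\Omega(\log(1/\varepsilon))$.

The closest earlier work concerns valid models. Finesso, Grassi and Spreij (2006) study approximation by HMMs in divergence rate. Marzen and Crutchfield (2017) give upper bounds on the number of predictive features needed for a given accuracy. Fanizza, Lumbreras and Winter (2022) separate valid OOMs from quantum models. Riechers and Elliott (2025) bound the dimension of an exact quantum model from below by the square root of the OOM dimension. We know of no earlier determination of the approximation rate of admissible OOMs. The usual Hankel rank argument does not give it, because an admissible model may take arbitrarily large values on impossible strings.

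Several ingredients are borrowed. Describing an interval map through the orbits of its partition points follows Hofbauer (1979). Exploiting inputs that never occur is classical for finite automata (Paull and Unger, 1959), and Balle and Mohri (2012) learn weighted automata from incomplete Hankel matrices. Suppressing unwanted terms by powers of a small parameter is the idea behind border rank (Bini, 1980). The square root arises as it does for monotone subsequences (Erdős and Szekeres, 1935; Hammersley, 1972).

Section 2 fixes notation and states the results. Section 3 constructs the models, Section 4 proves the lower bounds, and Section 5 discusses what remains open. Four auxiliary proofs are in the appendix.

## 2 The Symbolic Logistic System and Its Models

Let $O=\{1,\dots,\ell\}$, and let $\epsilon$ be the empty string. Logarithms have base 2. An OOM of dimension $m$ assigns to $w=a_1\dots a_t$ the value
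$$f(w)=\mathbf 1_m^{\mathsf T}\tau_{a_t}\cdots\tau_{a_1}\boldsymbol w_0,\qquad\text{where}\quad \mathbf 1_m^{\mathsf T}\boldsymbol w_0=1,\quad \mathbf 1_m^{\mathsf T}\sum_a\tau_a=\mathbf 1_m^{\mathsf T}.$$
Thus $f(\epsilon)=1$ and $\sum_af(wa)=f(w)$. The initial vector need not be stationary.

A *quantum model* of dimension $m$ has $f(w)=\operatorname{tr}\Phi_{a_t}\cdots\Phi_{a_1}(\rho)$. Here $\rho$ is an $m\times m$ density matrix, and the $\Phi_a$ are completely positive maps whose sum preserves the trace. This class contains the HMMs and the norm-OOMs of dimension $m$.

**The source.** The substitution $x=\sin^2(\pi\theta/2)$ turns the logistic map into the tent map $T\theta=1-|1-2\theta|$, and its arcsine invariant law into Lebesgue measure. A *quantizer* is a set of thresholds
$$B=\{0=b_0<b_1<\dots<b_\ell=1\},\qquad \tfrac12\in B.$$
For uniform $\theta$, put $X_t=a$ if $T^{t-1}\theta$ lies in the *bin* $(b_{a-1},b_a)$. Let $P$ be the law of this process. A string $w$ is *possible* if $P(w)>0$.

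For a possible $w$ of length $t\ge1$, the points $\theta$ that produce $w$ form an open interval $[w]$. On it, $T^t$ is affine with slope $\pm2^t$. Writing $I_w=T^t[w]$, we have
$$P(w)=2^{-t}|I_w|,\qquad P(wv)=2^{-t}\,|I_w\cap[v]|.\tag{1}$$
Each endpoint $e$ of $[w]$ satisfies
$$T^{t-d}e\in B\quad\text{for some }1\le d\le t.\tag{2}$$
The corresponding endpoint $T^te$ of $I_w$ then lies in
$$S_d:=TB\cup T^2B\cup\dots\cup T^dB.$$
By (2), there are at most $(\ell+1)2^t$ possible strings of length $t$. Together with (1), this shows that the entropy rate is one bit.

**The margin.** A model is *admissible* if $f(wa)\ge0$ for all possible $w$ and all $a\in O$. In that case
$$0\le f(uv)\le f(u)\qquad\text{whenever }uv\text{ is possible}.\tag{3}$$
Its *excess loss* is
$$D(f)=\liminf_{t\to\infty}\frac{D_t}{t},\qquad D_t=\sum_{|w|=t,\ P(w)>0}P(w)\log\frac{P(w)}{f(w)}\in[0,\infty].$$
The margin in expected normalized log-likelihood is $D(f)/\log\ell$. Our upper bounds also hold with $\limsup$ in place of $\liminf$.

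**Typical quantizers.** Given $n$, put $H=\lceil\sqrt n\rceil$ and $\nu=\lceil\frac12\log n\rceil$. Call the dyadic intervals of length $2^{-\nu}$ *cells*. A quantizer is *typical* if it has an irrational threshold and there is a constant $A$ such that the following hold for all large $n$ and all irrational $b\in B$.

- **(T1)** Distinct points of $B\cup S_{2n}$ are at least $n^{-4}$ apart.
- **(T2)** Among any $H$ consecutive integers in $[1,n]$, at most $A\log^2n$ values of $j$ have $T^jb$ in a given interval of length $n^{-1/2}$.
- **(T3)** For every cell $U$, any $\lceil A\sqrt n\log^2n\rceil$ consecutive integers in $[1,n]$ include a $j$ such that $T^jb\in U$ and $T^j$ is increasing at $b$.

**Proposition 1** *For every $\ell\ge3$, Lebesgue-almost every choice of the thresholds other than $0,\frac12,1$ gives a typical quantizer.*

The proof is in Appendix A.1. Our main result is the following.

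**Theorem 1** *Fix a typical quantizer, and let $\Delta(m)$ be the infimum of $D(f)$ over admissible OOMs of dimension at most $m$. There are constants $c,C>0$ such that, for all large $m$,*
$$2^{-Cm^2\log^4m}\le\Delta(m)\le2^{-cm^2/\log^4m}.$$

The comparison with valid models follows from the same tools.

**Theorem 2** *Fix a typical quantizer. The infimum of $D(f)$ in dimension at most $m$ is $2^{-\Theta(m)}$ for each of three classes: HMMs, valid OOMs and quantum models. In particular, the lower bound holds for norm-OOMs.*

From now on the quantizer is fixed and typical, and $n$ is sufficiently large. Implied constants depend only on the quantizer.

## 3 Constructing Small Admissible Models

We first build an HMM with $O(n)$ states and excess loss $O(n2^{-n})$. We then simulate it on possible histories in dimension $O(\sqrt n\log^2n)$.

**A hidden Markov model.** Round every irrational threshold to the nearest multiple of $2^{-n}$, and leave the rational ones unchanged. This gives a quantizer $B'$ with process $(X'_t)$ and law $P'$. Rounding preserves the order of the thresholds, so each rounded bin lies in the same half of $[0,1]$ as the original bin.

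The forward orbit of $B'$ has $O(n)$ points, all multiples of one number $\omega=\Omega(2^{-n})$. Let $\mathcal F$ be the space of step functions with jumps at these points. Define $L_a\varphi(T\theta)=\varphi(\theta)/2$ for $\theta$ in rounded bin $a$, and let $L_a\varphi$ vanish outside the image of that bin. With $\eta=2^{-n}$, put
$$M_a\varphi=(1-\eta)L_a\varphi+\frac\eta\ell\int\varphi,\qquad R(a_1\dots a_t)=\int M_{a_t}\cdots M_{a_1}1.\tag{4}$$
The $M_a$ are positive operators on $\mathcal F$, and their sum preserves integrals. Hence $R$ is an HMM with $O(n)$ states.

**Proposition 2** *The excess loss of $R$ is $O(n2^{-n})$.*

*Proof:* Generate $X$ and $X'$ from the same $\theta$. Let $N$ count their disagreements up to time $t$, so that $\mathbb EN\le\ell2^{-n}t$. The disagreements cut $X_1\dots X_t$ into $N+1$ blocks. Almost surely each block $v$ is possible under $P'$, and then $P'(v)\ge\omega2^{-|v|}$ by (1).

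In (4), keep the second summand at the disagreements and the first summand elsewhere. This gives
$$R(X_1\dots X_t)\ge(1-\eta)^t(\eta/\ell)^N\omega^{N+1}2^{-t}.$$
Since $P(X_1\dots X_t)\le2^{-t}$, taking logarithms and expectations proves the claim. □

This proves the upper bounds in Theorem 2.

**Splitting the state into chains.** Let $h_c$ be the indicator function of $[0,c]$. Let rounded bin $a$ be $(p,q)$, and let $T$ have slope $2\varepsilon_a$ on it. For $\varphi=\sum_c\lambda_ch_c$ we have
$$L_a\varphi=\frac{\varepsilon_a}2\Big(\varphi(q-)\,h_{Tq}-\varphi(p+)\,h_{Tp}+\sum_{p<c<q}\lambda_ch_{Tc}\Big),\tag{5}$$
as one checks on a single $h_c$.

Let $z(\varphi)\in\mathbb R^{3\ell}$ list, for each rounded bin, the two boundary values and the integral of $\varphi$. We use the maximum norm on $\mathbb R^{3\ell}$. By (4) and (5), $M_a$ does two things.

- It *creates* multiples of $h_{Tp}$, $h_{Tq}$ and $1=h_1$, with coefficients linear in $z(\varphi)$.
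- It *moves* an old term $\lambda h_c$ to $\frac12(1-\eta)\varepsilon_a\lambda h_{Tc}$ if $p<c<q$, and deletes the term otherwise.

Fix a symbol $a$ and either endpoint $p$ of its rounded bin. Let $K(v)$ be the value of $z$ on what remains of the single term $h_{Tp}$ after it has been moved along the string $v$. Computing $K$ directly takes a chain of up to $n$ coordinates. However, this term is created only when $a$ is read, so $K(v)$ matters only when $av$ is possible.

By a *linear system* we mean an initial vector, one matrix per symbol, and a linear output map.

**Proposition 3** *For every $\kappa\in(0,1)$ there is a linear system of dimension $O(\sqrt n\log^2n)$, independent of $\kappa$, whose output $\tilde K$ satisfies*
$$|\tilde K(v)-K(v)|\le\kappa^{|v|+1}\qquad\text{whenever }P(av)>0.$$

*Proof:* If $p$ is one of the original rational thresholds, its orbit has $O(1)$ points, and $K$ is computed exactly in dimension $O(1)$. So let $p$ be the rounding of an irrational threshold $b$.

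Put $c_j=T^jp$, and let $n'\le n$ be the first $j\ge1$ with $c_j\in B'$. For $1\le j<n'$, let $s_j$ be the rounded bin containing $c_j$. Then $K$ vanishes except for the values
$$K_j:=K(s_1\dots s_{j-1}),\qquad1\le j\le n'.$$
Put $\sigma_1=\varepsilon_a$ if $p$ is the right endpoint of its bin, and $\sigma_1=-\varepsilon_a$ otherwise. Put $\sigma_{j+1}=\sigma_j\varepsilon_{s_j}$.

Suppose $av$ is possible. Choose $\theta_0\in[av]$ and write $\theta_t=T^t\theta_0$. The point $\theta_0$ lies in the original bin $a$, and $|p-b|\le2^{-n}$. Distances double while two points stay in the same half. Therefore
$$\sigma_j(c_j-\theta_j)\ge-2^{j-n}\qquad\text{if }v\text{ begins with }s_1\dots s_{j-1}.\tag{6}$$

*Step 1: grouping the indices.* We partition $\{1,\dots,n'\}$ into $O(\sqrt n\log^2n)$ classes, called *nodes*, such that any $i<j$ in one node satisfy
$$\sigma_i=\sigma_j,\qquad j-i\ge H,\qquad j-i\le n\,\sigma_i(c_j-c_i)\le\tfrac32(j-i).\tag{7}$$

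Give each index $j>n-H$ its own node. Sort the others by $\sigma_j$ and by the position of $\sigma_jc_j-5j/(4n)$ in a grid of mesh $H/(4n)$. This produces $O(\sqrt n)$ groups. Two indices in one group satisfy (7) as soon as they differ by at least $H$.

If $i,j$ are in one group and $|i-j|<H$, then $|c_i-c_j|\le3H/(2n)$. Also $|c_i-T^ib|\le2^{-H}$. By (T2), each $j$ has only $O(\log^2n)$ such neighbours $i$. Greedy colouring therefore splits each group into $O(\log^2n)$ nodes.

*Step 2: the system.* Take one coordinate per node. Initially the node of index 1 holds 1, and the others hold 0. For each $i<n'$, add an edge from the node of $i$ to the node of $i+1$, with label $s_i$ and weight $\gamma^{2^{n-i}}$. The number $\gamma\in(0,1)$ is chosen below.

Let $d$ be least with $2^{-d}<H/(8n)$. For every substring $u$ of $s_1\dots s_{n'-1}$ with $0\le|u|\le d$, add a register holding a vector in $\mathbb R^{3\ell}$. These substrings are possible under $P'$, so there are $O(2^d)=O(\sqrt n)$ of them.

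When a symbol $a'$ is read, the content of register $u$ is replaced by the old content of register $a'u$, or by zero if there is no such register. The output is the content of register $\epsilon$. Thus a vector placed in register $u$ is output exactly when the next symbols spell $u$.

Initially, place $K_j$ in register $s_1\dots s_{j-1}$ for each $j\le\min(d,n')$. In addition, at the start and after each symbol, perform *exit $i$* for every $1\le i\le n'-d$. This adds to register $s_i\dots s_{i+d-1}$ the value at the node of $i$, multiplied by
$$\gamma^{-\sum_{1\le j<i}2^{n-j}}K_{i+d}.$$

For $|v|<d$ the output is $K(v)$. For $|v|=k-1+d$ with $k\ge1$, it is a sum over paths $(i_1,\dots,i_k)$ that spell $v$ by taking edges $i_1,\dots,i_{k-1}$ and then exit $i_k$. Such a path contributes $\gamma^EK_{i_k+d}$, where
$$E=\sum_{1\le t<k}2^{n-i_t}-\sum_{1\le j<i_k}2^{n-j}.\tag{8}$$
The straight path $i_t=t$ accounts exactly for $K(v)$. Consider any other path, and let $r$ be the first $t$ with $i_t\ne t$. Then $r\le n'$, and $i_r$ lies in the node of $r$.

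*Step 3: if $av$ is possible, then $i_t<r$ for some $t\ge r$.* Suppose not. By (7), $i_r\ge r+H$, and hence $r\le n-H$. Put $\delta_t=n\sigma_{i_t}(c_{i_t}-\theta_t)$. We claim that
$$\delta_t\ge\tfrac34(i_t-r)+\tfrac18H\qquad(r\le t\le k).\tag{9}$$
For $t=r$, (6) and (7) give $\delta_r\ge(i_r-r)-n2^{-H}$, which suffices.

For the induction step, write $x=i_t-r\ge0$ and $y=i_{t+1}-i_t-1\ge-x-1$. The points $c_{i_t}$ and $\theta_t$ lie in the same half, and $i_{t+1}$ lies in the node of $i_t+1$. Hence (7) gives
$$\delta_{t+1}\ge2\delta_t+\min(y,\tfrac32y).$$
The right side exceeds the required value $\frac34(x+1+y)+\frac18H$ by at least
$$\tfrac34x+\tfrac18H-\tfrac34+\min(\tfrac14y,\tfrac34y)\ge\tfrac18H-\tfrac32\ge0.$$
This proves (9), so $|c_{i_k}-\theta_k|\ge H/(8n)>2^{-d}$. But the exit contributes only if $c_{i_k}$ and $\theta_k$ visit the same halves for $d$ steps. That forces $|c_{i_k}-\theta_k|\le2^{-d}$, a contradiction.

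*Step 4: the remaining paths are negligible.* Let $t\ge r$ satisfy $i_t<r$. If $t<k$, that edge contributes at least
$$2^{n-r+1}=1+\sum_{j=r}^n2^{n-j}$$
to (8). Every other edge contributes at least 1, so $E\ge k-r\ge1$. If $t=k$, then (8) gives $E\ge k-r+1$ directly. In both cases $E\ge k/(n+1)$.

There are at most $n^k$ paths, so
$$|\tilde K(v)-K(v)|\le\big(n\gamma^{1/(n+1)}\big)^k\max_j|K_j|.$$
Since $|v|+1=k+d\le k(d+1)$, a sufficiently small $\gamma$ gives the claim for all $k$. □

**Assembling the model.** Run the $2\ell$ systems of Proposition 3, one for each pair $(a,p)$, starting from zero. Add two coordinates $\alpha$ and $\mu$, both initially 1. The coordinate $\alpha$ is the coefficient of the constant term. Let $\tilde z$ be the sum of all outputs and $\alpha z(1)$.

On reading $a$, perform the following updates, using the old $\tilde z$ in place of $z(\varphi)$.

1. Advance all systems by $a$.
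2. To each of the two systems belonging to $a$, add its initial vector times the coefficient of the corresponding created term.
3. Replace $\alpha$ by the coefficient of the created constant.
4. Replace $\mu$ by the value that $\tilde z$ gives for $\int M_a\varphi$.

These updates are linear. Write $\mu(w)$ for the value of $\mu$ after reading $w$.

**Proposition 4** *If $\kappa$ is small enough, then for every possible $w$ and every $a\in O$,*
$$\mu(wa)>0,\qquad\sum_{a'}\mu(wa')\le(1-\eta)^{-3}\mu(w),\qquad\mu(w)\ge(1-\eta)^{|w|}R(w).$$

The proof is in Appendix A.2. To normalize the model, put $g(w)=(1-\eta)^{3|w|}\mu(w)$ and add one coordinate $f$, defined by
$$f(\epsilon)=1,\qquad f(wa)=g(wa)+\frac1\ell\Big(f(w)-\sum_{a'}g(wa')\Big).$$
The system is still linear, and $\sum_af(wa)=f(w)$ holds identically in the state. A change of basis turns the functional $f$ into $\mathbf 1^{\mathsf T}$, so we have an OOM.

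By Proposition 4 and induction, $f(wa)\ge g(wa)>0$ for all possible $w$ and all $a$. The OOM is therefore admissible. Moreover, $f(w)\ge(1-\eta)^{4|w|}R(w)$ on possible strings, so $D(f)=O(n2^{-n})$ by Proposition 2.

The dimension is $O(\sqrt n\log^2n)$. Taking $n$ to be a small constant multiple of $m^2/\log^4m$ proves the upper bound in Theorem 1.

## 4 Lower Bounds

We use two auxiliary facts, proved in Appendices A.3 and A.4. The first is a quantitative form of the triangular bound on rank. For exact support-based bounds on positive semidefinite rank, see Lee and Theis (2012).

**Proposition 5** *Let $G$ be a $k\times k$ matrix with $|G_{ij}|\le1$ and $|G_{ii}|\ge\beta$. Suppose that $|G_{ij}|\le\delta$ for $i<j$, where $0<\delta<\beta^2/(2k)^3$. Then $\operatorname{rank}G\ge k/2$. If moreover $G_{ij}=\operatorname{tr}(\rho_iE_j)$ for $m\times m$ matrices with $\rho_i\succeq0$, $\operatorname{tr}\rho_i\le1$ and $0\preceq E_j\preceq I$, then $m\ge k/2$.*

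The orbit of an irrational point never repeats. We can therefore fix an irrational threshold $b$ with $T^jb\notin B$ for all $j\ge1$. The second fact converts a small average loss into accuracy after one suitable history.

**Proposition 6** *There is an interval $Z=(b-\zeta,b)$, depending only on the quantizer, with the following property for all large $n$. If $f$ is admissible and $D(f)\le2^{-20n}$, then some possible $u$ has $I_u\supseteq Z$, $f(u)>0$ and*
$$\Big|\sum_{y\in\mathcal Y}\Big(\frac{f(uy)}{f(u)}-P(y\mid u)\Big)\Big|\le2^{-9n}\tag{10}$$
*for every set $\mathcal Y$ of possible continuations of $u$ with a common length at most $2n$. If $f$ is valid, $\mathcal Y$ may also contain impossible continuations.*

For the rest of this section, let $f$ have dimension $m$ and $D(f)\le2^{-20n}$. Fix such a history $u$.

We now work with the unrounded orbit. Put $c_j=T^jb$, let $s_j$ be the bin of $c_j$, and let $a$ be the bin immediately to the left of $b$. For $n/2\le j\le n$ define
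$$w_j=as_1\dots s_{j-1},\qquad F_j(v)=\frac{f(uw_jv)}{f(u)}.$$
For an OOM, the functions $F_j$ span a space of dimension at most $m$.

The interval $[w_j]$ has right endpoint $b$ and length at most $2^{-j}$, so it lies in $Z$. By (1),
$$P(w_jv\mid u)=2^{-j}\,\frac{|I_{w_j}\cap[v]|}{|I_u|}.\tag{11}$$
The point $c_j$ is the right endpoint of $I_{w_j}$ if $T^j$ is increasing at $b$, and the left endpoint otherwise.

Finally, put $d_0=\lceil4\log n\rceil+1$. Every interval of length $n^{-4}$ contains an open dyadic interval of length $2^{-d_0}$. Each such dyadic interval is tiled by intervals $[v]$ with $|v|=d_0$.

**Valid and quantum models.** At least $n/4$ indices $j$ have the same orientation. Assume it is increasing, the other case being the mirror image. Order these indices by increasing $c_j$.

By (T1), the interval $(c_j-n^{-4},c_j)$ lies in $I_{w_j}$ and misses $I_{w_i}$ whenever $c_i<c_j$. Choose a dyadic interval of length $2^{-d_0}$ inside it, and let $\mathcal V_j$ be the strings of length $d_0$ that tile this interval. Put
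$$G_{ij}=\sum_{v\in\mathcal V_j}F_i(v)\in[0,1].$$
By (10) and (11), Proposition 5 applies with $\beta=2^{-2n}$ and $\delta=2^{-9n}$.

For a valid OOM, $\operatorname{rank}G\le m$. For a quantum model, let $\rho_i$ be the unnormalized state after $uw_i$, divided by $f(u)$, and let $E_j$ be the measurement operator of the event $\mathcal V_j$. In both cases $m\ge n/8$. Taking $n=8m+1$ completes the proof of Theorem 2.

**Admissible models with bounded values.** The preceding matrix used impossible strings, which admissibility does not control. This is a real obstacle: the rank-one matrix $(\gamma^{j-i})_{ij}$ has unit diagonal and is arbitrarily small above the diagonal. We first treat the case in which the uncontrolled values are not too large.

Let $J$ be a longest component of $[0,1]\setminus S_{d_0}$, so that $|J|=\Omega(1/\log n)$. Call $j\in[n/2,n]$ *good* if $c_j\in J$ and $T^j$ is increasing at $b$. For good $j$ and $1\le i<j$, we claim that
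$$I_{s_i\dots s_{j-1}}\supseteq J,\qquad I_{w_j}\cap J=J\cap(0,c_j).\tag{12}$$

To see this, apply (2) to an endpoint of $[s_i\dots s_{j-1}]$, an interval containing $c_i$. It gives a threshold within $2^{-d}$ of $c_{j-d}\notin B$. By (T1), $d\le d_0$. Hence $I_{s_i\dots s_{j-1}}$ has both endpoints in $S_{d_0}$. Since it contains $c_j$, it contains $J$.

The same argument applies to the left endpoint of $[w_j]$. The additional case $d=j$ cannot occur, because it would put two distinct thresholds within $2^{-j}$ of each other. This proves (12).

For an interval $U$, write
$$\|F\|_U=\sup\{|F(v)|:\ v\text{ possible},\ [v]\subseteq U\}\in[0,\infty].$$
Here $v$ ranges over all lengths. It must be possible by itself, but need not be a possible continuation of $uw_j$.

**Proposition 7** *For an admissible OOM as above, at most $2m$ good indices satisfy $\|F_j\|_J\le2^n$.*

*Proof:* Order these indices by decreasing $c_j$, and put $v_j=s_j\dots s_{j+d_0-1}$. By (T1), the interval $[v_j]$ lies in $J$, and it lies to the left of $c_i$ whenever $c_i>c_j$. Its part to the right of $c_j$ is mapped by $T^{d_0}$ onto an interval between distinct points of $S_{2n}$. That part therefore has length at least $2^{-d_0}n^{-4}$.

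Choose a possible string $v_*$ of length $d_0$ with $[v_*]\subseteq(\inf J,\inf J+n^{-4})$. Then $[v_*]\subseteq I_{w_j}\cap J$ for all good $j$. Also $P(v_*)\ge2^{-d_0}n^{-4}$, by (1) and (T1). Define
$$G_{ij}=2^{-n-1}\big(P(v_j)F_i(v_*)-P(v_*)F_i(v_j)\big).$$
This matrix has rank at most $m$ and entries of modulus at most 1.

On and above the diagonal, both continuations are possible, by (12). Replacing the model values by (11) therefore changes such an entry by at most $2^{-10n}$. After the replacement, the entries above the diagonal vanish, and the diagonal entries are at least $2^{-2n-1}(2^{-d_0}n^{-4})^2$. Proposition 5, with $\beta=2^{-3n}$ and $\delta=2^{-10n}$, proves the claim. □

**Arbitrary admissible models.** Large values cannot be excluded, but they can be ordered. A large value of a later $F_j$ is also a value of every earlier one. We exploit this along a decreasing subsequence of the orbit.

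Put $k=\lfloor\sqrt n/(8A\log^2n)\rfloor$. Choose disjoint open intervals $U_1,\dots,U_{3k}$ in $J$, ordered from right to left, each spanning three consecutive cells. There is room, since $J$ contains $\Omega(\sqrt n/\log n)$ cells.

Apply (T3) in $3k$ successive windows inside $[n/2,n]$, separated by gaps of length $\nu$. This gives good indices $j_1<\dots<j_{3k}$, at least $\nu$ apart, with $c_{j_i}$ in the middle cell of $U_i$. Write
$$\Psi_i=F_{j_i},\qquad N_i=\|\Psi_i\|_{U_i}.$$
For $i<i'$ we have
$$\|\Psi_i\|_{U_{i'}}\le1,\qquad\|\Psi_{i'}\|_J\le N_i.\tag{13}$$

The first inequality follows from (3), because $U_{i'}\subseteq I_{w_{j_i}}$. For the second, let $v$ be possible with $[v]\subseteq J$, and put $v'=s_{j_i}\dots s_{j_{i'}-1}v$. By (12), $v'$ is possible. Its interval lies within $2^{-\nu}$ of $c_{j_i}$, and hence in $U_i$. Since $\Psi_{i'}(v)=\Psi_i(v')$, the inequality follows.

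In particular, $N_1\ge N_2\ge\dots\ge N_{3k}$. There are three cases.

1. *$N_k=\infty$.* Then $\Psi_1,\dots,\Psi_k$ are linearly independent. Indeed, in a nontrivial relation, let $i$ be the largest index with a nonzero coefficient. On $U_i$ the function $\Psi_i$ is unbounded, whereas all earlier ones are bounded by (13). Hence $m\ge k$.

2. *$N_k<\infty$ and $N_{2k}\ge2^n$.* For $k<i\le2k$, choose a possible $y_i$ with $[y_i]\subseteq U_i$ and $|\Psi_i(y_i)|\ge N_i/2$. Put $G_{ii'}=\Psi_i(y_{i'})/N_{i'}$. By (13), Proposition 5 applies with $\beta=1/2$ and $\delta=2^{-n}$. Hence $m\ge k/2$.

3. *$N_{2k}<2^n$.* By (13), the last $k$ functions satisfy $\|\Psi_i\|_J\le2^n$. Proposition 7 gives $m\ge k/2$.

Thus $D(f)\le2^{-20n}$ forces $m=\Omega(\sqrt n/\log^2n)$. This is impossible when $n$ is a sufficiently large constant multiple of $m^2\log^4m$. The proof of Theorem 1 is complete.

## 5 Conclusions and Discussion

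For the logistic system with a typical quantizer, we have shown the following.

- No algorithm that outputs an admissible OOM of dimension $m$ can attain excess loss below $2^{-O(m^2\log^4m)}$. This holds whatever the characterizer, indicator, string length or amount of data. The bound is attained up to logarithmic factors in the exponent.
- Excluding negative values on all strings, whether by restricting the OOM or by passing to norm-OOMs, forces the required dimension to be at least squared, up to logarithmic factors.
- The small models are necessarily far from valid. By (T3) there are $\Omega(n/\log^3n)$ good indices. Proposition 7 therefore shows that an admissible OOM with $D(f)\le2^{-20n}$ and dimension $o(n/\log^3n)$ assigns some impossible continuation a conditional "probability" of modulus greater than $2^n$.

Three questions remain open.

- Is the equidistant 16-bin quantizer typical? This is a question about the binary digits of the numbers $\frac2\pi\arcsin\sqrt{j/16}$, which we cannot answer. Proposition 1 covers almost every perturbation of it that keeps the middle threshold.
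- Can any of the saving be obtained by learning? Our construction uses the thresholds and has entries doubly exponential in $n$, so it is not a numerical method.
- What is the limit for OOMs whose state is repaired nonlinearly during prediction, as in the experiments of Zhao, Jaeger and Thon (2009)? Our lower bounds do not cover them. Some restriction on the repair is needed, since an unrestricted nonlinear predictor is exact with two numbers, the endpoints of $I_w$.

## A Proofs

### A.1 Proof of Proposition 1

Choose the free thresholds independently and uniformly, and sort them. Almost surely they are irrational. We show that the failure probabilities of (T1)–(T3) are summable in $n$. The Borel–Cantelli lemma then gives the claim.

The function $T^d\theta-\theta$ has $2^d$ affine pieces, each with slope of modulus at least $2^d-1$. Hence $|T^d\theta-\theta|<\rho$ on a set of measure at most $4\rho$. Since $T$ preserves Lebesgue measure, two given points of one orbit are within $\rho$ with probability at most $4\rho$. For points of different orbits, or for an orbit point and one of $0,\frac12,1$, the probability is at most $2\rho$. There are $O(n^2)$ pairs, so (T1) fails with probability $O(n^{-2})$.

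The binary digits $j,\dots,j+\nu$ of $b$ determine the orientation of $T^j$ at $b$ and the cell containing $T^jb$. This pair is uniform over its $2^{\nu+1}$ values. The pairs are independent as $j$ runs through a residue class modulo $\nu+1$.

With $A=25$, a given window and cell therefore violate (T3) with probability at most
$$\exp\Big(-2^{-\nu-1}\Big\lfloor\frac{A\sqrt n\log^2n}{\nu+1}\Big\rfloor\Big)\le n^{-5}.$$

In a window of length $H$, a given residue class visits a given cell at least $q=\lceil\log n\rceil$ times with probability at most $(H2^{-\nu})^q/q!\le2^q/q!\le n^{-5}$. An interval of length $n^{-1/2}$ meets at most three cells. Outside these events it is therefore visited at most $3(\nu+1)q\le A\log^2n$ times, which is (T2).

There are $O(n^2)$ choices of window, cell and residue class, so both failure probabilities are summable. □

### A.2 Proof of Proposition 4

Follow a possible string $a_1a_2\dots$. Let $\varphi_0=1$. For $t\ge1$, let $\varphi_t\in\mathcal F$ be the sum of the terms created by the assembled system up to time $t$, each moved by the exact rule.

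Let $\lambda_s$ be the largest modulus of a coefficient created at step $s$, and put $e_t=|\tilde z_t-z(\varphi_t)|$. Every substring $a_s\dots a_t$ is possible. Hence Proposition 3 and linearity give
$$e_t\le2\sum_{s=1}^t\lambda_s\kappa^{t-s+1}.\tag{14}$$
Write $w=a_1\dots a_t$. The update rules give, for every $a\in O$,
$$\|\varphi_{t+1}-M_{a_{t+1}}\varphi_t\|_\infty\le C_1e_t,\qquad\Big|\mu(wa)-\int M_a\varphi_t\Big|\le C_1e_t,$$
and $\lambda_{t+1}\le C_1(\|\varphi_t\|_\infty+e_t)$. In this proof, constants may depend on $n$ but not on $t$, the string or $\kappa$.

Put $m_t=\int\varphi_t$. We prove by induction that
$$\varphi_t\ge0,\qquad m_t>0,\qquad C_1e_t\le\eta^2m_t/\ell.\tag{15}$$
This holds at $t=0$. Assume it holds up to time $t$. Since $M_a\varphi_t\ge\eta m_t/\ell$ pointwise, we obtain
$$\frac{\varphi_{t+1}}{M_{a_{t+1}}\varphi_t}\in[1-\eta,1+\eta],\qquad\frac{\mu(wa)}{\int M_a\varphi_t}\in[1-\eta,1+\eta].\tag{16}$$
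In particular, $\varphi_{t+1}\ge0$ and $m_{t+1}\ge\eta m_t/(2\ell)$.

Nonnegative members of $\mathcal F$ satisfy $\|\varphi\|_\infty\le\omega^{-1}\int\varphi$. Hence $\lambda_s\le C_2m_{s-1}$ for $s\le t+1$, and (14) gives
$$e_{t+1}\le2C_2m_{t+1}\sum_{i\ge1}(2\ell\kappa/\eta)^i.$$
For small $\kappa$, this proves (15) at time $t+1$.

Now (16) yields
$$\mu(wa)>0,\qquad\sum_a\mu(wa)\le(1+\eta)m_t,\qquad\mu(w)\ge\frac{1-\eta}{1+\eta}\,m_t.$$
These give the first two assertions. Iterating (16), and using the positivity of the $M_a$, gives the third. □

### A.3 Proof of Proposition 5

Let $G_0$ be the lower triangular part of $G$, including the diagonal. Then $\|G_0\|_2\le k$ and $\|G-G_0\|_2\le k\delta$. If $\operatorname{rank}G<k/2$, at least $k/2$ singular values of $G_0$ are at most $k\delta$. Therefore
$$\beta^k\le|\det G_0|\le k^k\delta^{k/2},$$
which contradicts the assumption on $\delta$.

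For the second assertion, suppose $m<k/2$. Put $\Sigma_j=\delta I+\sum_{i\le j}\rho_i$, so that $\operatorname{tr}(\Sigma_{j-1}E_j)\le2k\delta$. Let $\lambda$ be the largest eigenvalue of $\Sigma_{j-1}^{-1/2}\rho_j\Sigma_{j-1}^{-1/2}$. Then $\rho_j\preceq\lambda\Sigma_{j-1}$, which gives $\beta\le2k\delta\lambda$. Also $\det\Sigma_j\ge\lambda\det\Sigma_{j-1}$. Multiplying over $j$, we find
$$\Big(\frac\beta{2k\delta}\Big)^k\le\frac{\det\Sigma_k}{\det\Sigma_0}\le\Big(\frac{2k}\delta\Big)^{k/2}.$$
This says $\delta\ge\beta^2/(2k)^3$, again a contradiction. □

### A.4 Proof of Proposition 6

Choose $d_1$ with $2(\ell+1)2^{-d_1}\le\frac12$. Choose $Z=(b-\zeta,b)\subseteq(0,1)$ disjoint from $S_{d_1}$. For every $t\ge1$, invariance of Lebesgue measure gives
$$\sum_{|u|=t,\ P(u)>0}2^{-t}|I_u\cap Z|=|Z|.$$
If $I_u$ meets $Z$ without containing it, then $I_u$ has an endpoint in $Z$. The corresponding endpoint of $[u]$ satisfies (2) with $d>d_1$. The number of such $u$ is at most
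$$2(\ell+1)\sum_{d>d_1}2^{t-d}\le2^{t-1},$$
so they contribute at most $|Z|/2$ to the sum. Hence the strings with $I_u\supseteq Z$ have total probability at least $|Z|/2$.

By admissibility, the model's conditional values on the possible continuations of any fixed length form a subprobability vector. Conditional relative entropies are therefore nonnegative and, by the chain rule, nondecreasing in the continuation length. In particular $D_t$ is nondecreasing. Since $D(f)<\infty$, every $D_t$ is finite, so $f$ is positive on possible strings.

Because $D(f)\le2^{-20n}$, some $t\ge1$ has $D_{t+2n}-D_t\le4n2^{-20n}$. This difference is the average, over histories $u$ of length $t$, of the conditional relative entropy of the next $2n$ symbols. Some $u$ with $I_u\supseteq Z$ therefore has conditional relative entropy at most
$$8n2^{-20n}/|Z|\le2^{-18n}.$$
The same bound holds for shorter continuations.

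Complete the subprobability vector to a probability vector by adding one dummy outcome. If $f$ is valid, use the impossible continuations instead. Pinsker's inequality now gives (10). □

## References

Balle, B. and Mohri, M. (2012). Spectral learning of general weighted automata via constrained matrix completion. In *Advances in Neural Information Processing Systems*, volume 25.

Bini, D. (1980). Relations between exact and approximate bilinear algorithms. Applications. *Calcolo*, 17:87–97.

Erdős, P. and Szekeres, G. (1935). A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470.

Fanizza, M., Lumbreras, J., and Winter, A. (2022). Quantum theory in finite dimension cannot explain every general process with finite memory. arXiv:2209.11225.

Finesso, L., Grassi, A., and Spreij, P. (2006). Approximation of stationary processes by hidden Markov models. arXiv:math/0606591.

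Hammersley, J. M. (1972). A few seedlings of research. In *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, pages 345–394.

Hofbauer, F. (1979). On intrinsic ergodicity of piecewise monotonic transformations with positive entropy. *Israel Journal of Mathematics*, 34:213–237.

Jaeger, H. (2000). Observable operator models for discrete stochastic time series. *Neural Computation*, 12(6):1371–1398.

Lee, T. and Theis, D. O. (2012). Support-based lower bounds for the positive semidefinite rank of nonnegative matrices. arXiv:1203.3961.

Marzen, S. E. and Crutchfield, J. P. (2017). Nearly maximally predictive features and their dimensions. arXiv:1702.08565.

Paull, M. C. and Unger, S. H. (1959). Minimizing the number of states in incompletely specified sequential switching functions. *IRE Transactions on Electronic Computers*, EC-8:356–367.

Riechers, P. M. and Elliott, T. J. (2025). Identifiability and minimality bounds of quantum and post-quantum models of classical stochastic processes. arXiv:2509.03004.

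Wiewiora, E. W. (2008). *Modeling probability distributions with predictive state representations*. PhD thesis, University of California, San Diego.

Zhao, M.-J. and Jaeger, H. (2007). Norm observable operator models. Technical Report 8, Jacobs University Bremen.

Zhao, M.-J., Jaeger, H., and Thon, M. (2009). Making the error-controlling algorithm of observable operator models constructive. *Neural Computation*, 21(12).
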